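\documentclass[reprint,amsmath,amssymb,aps,pre,onecolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Sq}{\mathcal S}
\newcommand{\PP}{\mathcal P}
\newcommand{\BB}{\mathcal B}
\newcommand{\II}{\mathcal I}
\newcommand{\EE}{\mathcal E}
\newcommand{\WW}{\mathcal W}

\begin{document}

\title{Gaussian Connectivity Emerges from Irregular Inputs as the Central Limit of Centered Equilibria in Stacked Hebbian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solvable models of spatial coding use Gaussian tuning curves and Gaussian connectivity. Hebbian learning can reproduce this structure when the inputs are already Gaussian, but real inputs often have several irregular fields. We prove that a stack of competitive Hebbian layers creates it. The stimulus space may have any dimension, and the inputs need only have a translation-invariant, continuous correlation function with finite second moment. Layers are translation-invariant continua trained during slow exploration, with weight-decay exponent $1$ in the first layer and $1$ or $1/2$ afterwards. Each layer is taken at a centered equilibrium, meaning that its tuning curve has a nonnegative Fourier transform. Such equilibria always exist, and they include all equilibria of maximal gain, up to translation, when the input spectrum has no gaps. Under these conditions the rescaled tuning curves and weights converge with depth to Gaussians. For a fixed exponent, the error eventually decays at least by a factor of $7$ or $14$ per layer. With exponent $1/2$ after the first layer, a sufficiently slow moving stimulus evokes a bump that keeps its shape at unlimited depth, and whose displacement grows linearly with depth. Gaussian tuning is thus an attractor of self-organization across layers and need not be supplied by the input.
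\end{abstract}

\maketitle

\section{Introduction}

Continuous attractor neural networks (CANNs) represent a position or an orientation by a localized bump of activity, and they are the standard model of path integration \cite{burak}. Much of their quantitative theory concerns one solvable case, with Gaussian connectivity, a quadratic activation function and divisive normalization \cite{wu,fung}. With firing-rate adaptation, this model also anticipates a moving stimulus \cite{mi}.

The required connectivity has long been thought to be learned \cite{kt,widloski}, and localized receptive fields are known to arise from Hebbian principles \cite{linsker,sengupta}. Emina and Kropff \cite{ek} recently made this idea analytically tractable. They found that a local Hebbian rule has Gaussian equilibria when the inputs have Gaussian tuning, and that a stack of such layers accumulates an anticipatory shift.

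As those authors stress, their result presupposes a one-dimensional input in which each neuron has a single Gaussian field. Neurons recorded in large environments instead have several fields of irregular size and spacing \cite{park,eliav,mainali}. They name irregular inputs and two-dimensional spaces as the next problems. Behind both lies a basic question: does learning only copy a Gaussian code, or can it produce one?

The classical central limit theorem does not answer this question. It explains why a cascade of fixed filters has a Gaussian profile \cite{luo}, whose variance is the sum of the individual variances. Here each filter is learned. It solves a nonlinear integral equation that depends on the preceding layer, and variances do not add. A closer relative is the Migdal--Kadanoff recursion, which alternates convolutions and powers. On compact groups it has been controlled by propagating Gaussian-type bounds for positive-definite functions \cite{ito,ms}, and we borrow that general idea. That recursion is explicit, however, whereas ours is implicit and has no compact domain to prevent spreading.

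In this work, we prove a central limit theorem for the network of Ref.~\cite{ek}, in every dimension. It holds for any homogeneous input whose correlation function is continuous and has a finite second moment. We assume translation-invariant layers, slow exploration, and decay exponent $1$ in the first layer and $1$ or $1/2$ in the others. We first identify a class of equilibria, called centered, and show that it is selected by maximal gain and by learning from imprinted weights, under mild conditions. We then prove that every stack of centered equilibria converges to a Gaussian code, and we determine the rate. Finally, we show that anticipation of slow stimuli accumulates through arbitrarily many layers, and that recurrent weights learned from the feedforward activity converge to the kernel of the solvable CANN. All proofs are in the appendices.

\section{Results}

\subsection{The Model with Irregular Inputs}

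The stimulus is a point $z\in\R^d$, with $d\ge1$. Input neuron $i$ fires at rate $R_i(z)\ge0$, and $\int di$ denotes integration over the population. Our only assumption on the inputs is
\begin{equation}\label{H}
\int R_i(z)R_i(z')\,di=C(z-z'),\qquad C\text{ continuous},\qquad 0<\int(1+|x|^2)\,C(x)\,dx<\infty .
\end{equation}
The number, shape and spacing of the fields may vary from cell to cell, and no symmetry or isotropy is required.

Write $\gamma_\Sigma$ for the centered Gaussian density with covariance $\Sigma$. As an example, let each cell have $M$ Gaussian fields of width $\sigma$. Scatter their centers independently, with a normal law of standard deviation $D$, around a uniformly distributed point. Then
\begin{equation}\label{scatter}
C=M\gamma_{2\sigma^2 I}+M(M-1)\gamma_{(2\sigma^2+2D^2)I}.
\end{equation}

The input drives a stack of layers $n=1,2,\dots$, whose neurons are labeled by $x\in\R^d$. Each layer obeys the equations of Ref.~\cite{ek}, with densities absorbed into the constants:
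\begin{gather}
\tau\partial_tU=-U-V+\int J(x,i)R_i\,di,\qquad \tau_v\partial_tV=-V+mU,\qquad r=\frac{[U]_+^2}{1+k\int[U]_+^2dx},\label{neural}\\
\partial_tJ(x,i)=\eta\, r(x)\left[R_i-\alpha J(x,i)^{\beta}\right].\label{rule}
\end{gather}
Here $\tau,\tau_v,\eta,\alpha>0$ and $m,k\ge0$. For $n\ge2$, the $R_i$ are the rates of layer $n-1$. Layer $n$ has its own exponent $\beta=\beta_n$. The value $1$ gives linear weight decay, and $1/2$ is the value that preserves the width of a Gaussian code \cite{ek}.

We make three idealizations. Layers are trained one after another. During training the stimulus explores space slowly and uniformly, so that $V=mU$ and Eq.~\eqref{rule} is averaged over $z$. Finally, each layer is translation invariant, so that neuron $x$ has tuning curve $r_n(z-x)$. The denominator in Eq.~\eqref{neural} is then independent of $z$, whatever the value of $k$.

Let $\Sq U=[U]_+^2/\int[U]_+^2$, and let $f=r_n/\int r_n$. The weights $J_i$ of neuron $x=0$ are at equilibrium when
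\begin{equation}\label{equil}
\alpha J_i^{\beta}=\int R_i(z)f(z)\,dz,\qquad f=\Sq\Big(\int J_iR_i\,di\Big).
\end{equation}
The shape $f$ determines all amplitudes.

\subsection{Self-Organized Feedforward Connectivity}

\subsubsection{Centered equilibria}

Equation~\eqref{equil} need not have a unique solution, so we must say which one a layer adopts. A nonzero, continuous, integrable function $F$ is \emph{doubly positive} if $F\ge0$ and its Fourier transform satisfies $\hat F\ge0$. We call an equilibrium \emph{centered} if its tuning curve is doubly positive. All its Fourier components are then in phase at the preferred position. It may still have many fields, and it need not be isotropic or close to a Gaussian.

There are two natural ways to arrive at such a state. First, Eq.~\eqref{equil} is the Euler--Lagrange equation of the gain
\begin{equation}\label{gain}
G(J)=\frac{\left\|\int J_iR_i\,di\right\|_{L^3(dz)}}{\|J\|_{L^{1+\beta}(di)}},\qquad J\ge0.
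\end{equation}
We call an equilibrium that maximizes $G$ a \emph{ground state}. Second, each neuron may start from a copy of the input pattern at one location, $J(x,i)=\varepsilon R_i(x)$ with $\varepsilon>0$. We call these weights \emph{imprinted}.

Let $X$ be the space of continuous functions vanishing at infinity with $\|F\|_X=\|F\|_1+\|F\|_\infty<\infty$. Let $\BB$ be the corresponding space with norm $\|F\|_\infty+\int(1+|x|^2)|F|$. Let $\BB^\infty$ consist of the smooth functions whose derivatives of all orders lie in $\BB$.

\begin{proposition}\label{select}
Assume Eq.~\eqref{H}, $\beta_1=1$ and $\beta_n\in\{1,1/2\}$. Consider a layer all of whose predecessors are centered.

(a) The layer has a centered ground state. If $\hat C$ vanishes on no open set, then every ground state of the layer is a translate of a centered one.

(b) Start from imprinted weights, and for the first layer assume also $C\in\BB^\infty$. If $\beta=1$, the tuning curve evolves under the averaged rule \eqref{rule} within a compact subset of $X$, and each limit point is the tuning curve of a centered equilibrium. If $\beta=1/2$, the same holds for the batch rule that applies the two relations in Eq.~\eqref{equil} alternately.
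\end{proposition}

The spectral condition in (a) holds whenever $C$ decays exponentially, because $\hat C$ is then analytic.

\subsubsection{Gaussian limit}

Set $\ell_1=1$. For $n\ge2$, set $\ell_n=\sqrt2\,\ell_{n-1}$ if $\beta_n=1$, and $\ell_n=\ell_{n-1}$ if $\beta_n=1/2$. Define the rescaled tuning curves $f_n(x)=\ell_n^d\,r_n(\ell_nx)/\int r_n$. In a centered stack, Eq.~\eqref{equil} reduces to (Appendix~\ref{appA})
\begin{equation}\label{rec}
f_n=\Sq(K_n*f_n),\qquad K_1=\frac{C}{\int C},\qquad
K_n=\begin{cases}2^{d/2}(f_{n-1}*f_{n-1})(\sqrt2\,\cdot)&\text{if }\beta_n=1,\\ f_{n-1}&\text{if }\beta_n=1/2.\end{cases}
\end{equation}
The following is our main result.

\begin{theorem}[Central limit theorem]\label{clt}
Let the inputs satisfy Eq.~\eqref{H}. Let $\beta_1=1$, let $\beta_2,\beta_3,\dots$ be any sequence in $\{1,1/2\}$, and let every layer be at a centered equilibrium. Then there is a positive-definite matrix $\Sigma$ such that
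\[
f_n\longrightarrow\gamma_\Sigma\quad\text{in }X,\text{ together with all derivatives.}
\]
The weight profiles, rescaled by $\ell_n$ and normalized, converge to $\gamma_{3\Sigma/2}$ along the layers with $\beta_n=1$, and to $\gamma_\Sigma$ along those with $\beta_n=1/2$.

The same holds with $\beta_1=1/2$ if the inputs are the translates of one doubly positive function in $\BB$.
\end{theorem}

In particular, fix any threshold $\theta\in(0,1)$. In all sufficiently deep layers, the set where a neuron fires above a fraction $\theta$ of its peak rate is a single convex field. The ratios of weight variance to tuning variance are those obtained in Ref.~\cite{ek} from a Gaussian ansatz.

The proof uses the largest average curvature of $-\log f_n$, where the averages are weighted by doubly positive functions. This quantity cannot increase from one layer to the next, which prevents the code from collapsing. The same quantity for $\hat f_n$ cannot increase either, which prevents it from spreading. The decrease at each step controls a deficit of the Stam--Blachman type \cite{stam,blachman}, which vanishes only for Gaussians. Deficits play a similar role in information-theoretic proofs of the classical central limit theorem \cite{barron}.

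\subsubsection{Rate of convergence and limiting width}

\begin{theorem}\label{rate}
In the setting of Theorem~\ref{clt}, suppose that $\beta_n=\beta$ for all large $n$. Then there is a polynomial $p$ of degree at most four such that
\[
f_n=\gamma_\Sigma\,(1+\lambda^np)+o(\lambda^n)\quad\text{in }X,\qquad
\lambda=\begin{cases}1/7&\text{if }\beta=1/2,\\ 1/14&\text{if }\beta=1.\end{cases}
\]
\end{theorem}

One might suspect that the stack reaches a Gaussian by blurring the scattered fields into one broad field. For well-separated fields, the opposite happens.

\begin{corollary}\label{width}
Take the inputs of Eq.~\eqref{scatter}, with $M$ and $\sigma$ fixed. Let $\beta_1=1$ and $\beta_n=\beta\in\{1,1/2\}$ for $n\ge2$, and let every layer be at a centered ground state. As $D\to\infty$,
\[
\sup_n\|f_n-\gamma_{2\sigma^2I}\|_X\to0,\qquad \Sigma\to2\sigma^2I .
\]
\end{corollary}

For $M\ge2$, the variance of the input correlation diverges like $D^2$. The learned code nevertheless attains the resolution that single-field inputs would give.

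\subsection{Anticipative Coding at Arbitrary Depth}

We now freeze the weights and let the stimulus move as $z=vt$, with $v\in\R^d$. Let $U_n(x-vt)$ be the steady response of layer $n$ under the full dynamics of Eq.~\eqref{neural}, normalized to unit integral.

\begin{theorem}\label{lead}
In the setting of Theorem~\ref{clt}, let $\beta_n=1/2$ for $n\ge2$. There is $v_0>0$, depending on the stack, with the following property. For each $|v|<v_0$ there are a profile $U^v\in X$ and vectors $\Delta(v)$ and $q(v)$ such that
\[
U_n\big(\cdot+n\Delta(v)+q(v)\big)\longrightarrow U^v\quad\text{in }X .
\]
The profile $U^v$ and the shift $\Delta(v)$ depend on the inputs only through $\Sigma$. They satisfy
\begin{equation}\label{shift}
U^v=\gamma_{2\Sigma}+O(|v|^2),\qquad \Delta(v)=Tv+O(|v|^2),\qquad T=\frac{m\tau_v-\tau}{1+m}.
\end{equation}
\end{theorem}

For slow stimuli, each deep layer therefore adds an anticipation time close to $T$. This time is positive exactly when $m>\tau/\tau_v$, the threshold known from recurrent networks \cite{mi}. Linear accumulation was predicted for Gaussian inputs, and simulated in four layers, in Ref.~\cite{ek}. Theorem~\ref{lead} shows that neither irregular inputs nor the distortion caused by slow motion places a limit on depth.

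\subsection{Learning Recurrent Weights}

Suppose that layer $n$ also has recurrent synapses, which follow Eq.~\eqref{rule} with exponent $1/2$ and transmit no current during training. Their equilibrium is $W_n\propto(r_n*r_n)^2$. After rescaling by $\ell_n$ and normalizing, it equals $\Sq(f_n*f_n)$. Theorem~\ref{clt} and the continuity of $\Sq$ give the following.

\begin{corollary}
In the setting of Theorem~\ref{clt}, these rescaled recurrent weights converge to $\gamma_\Sigma$ in $X$.
\end{corollary}

This is the kernel of the solvable CANN \cite{wu,fung,mi}. Its Gaussian bumps have firing-rate profile $\gamma_\Sigma$, which matches the profile delivered by the feedforward pathway.

\section{Discussion}

We have shown that a stack of centered Hebbian layers turns a homogeneous but otherwise irregular input into a single-field Gaussian code. Of the input, only the matrix $\Sigma$ survives in the limit. The Gaussian form used in CANN theory for its tractability is therefore also the form that this learning rule selects across layers.

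The exponent $1/2$ has a mathematical interpretation. For this value, Eq.~\eqref{gain} is the functional of Young's inequality $\|r*J\|_3\le c\|r\|_{3/2}\|J\|_{3/2}$, whose extremizers are Gaussians of any common covariance \cite{beckner,bl}. This accounts for the family of fixed points. It does not by itself give convergence, since each layer optimizes with its input held fixed and the dilation symmetry is not compact.

Our results have definite limits. They concern infinite, translation-invariant layers and two values of $\beta$. We do not treat learning during fast motion, perturbations that break translation invariance, or noise in the moving stimulus. Random initial weights might select equilibria that are not centered, and the theorems do not cover these. For $\beta=1/2$ we have analyzed ground states and batch learning, but not the continuous-time rule. We also make no claim about the accuracy of path integration with the limiting kernel.

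Equation~\eqref{H} allows the fields of a cell to be scattered over a region of any finite size, but not uniformly over an infinite environment. In that case one may subtract the mean input rate and allow signed weights in the first layer. Theorem~\ref{clt} then applies whenever the input covariance is nonzero, nonnegative and in $\BB$, because its proof uses only Eq.~\eqref{rec}. Extending the theorem to finite networks with random initial weights is the main remaining problem.

\appendix

\section{Equilibria of a Single Layer}\label{appA}

Let $\PP$ denote the doubly positive functions. If $F\in\PP$, then $\hat F$ is integrable. Hence $F$ is even, vanishes at infinity and is largest at the origin, and $\hat F\in\PP$. The class $\PP$ is closed under sums, products, convolutions and dilations. Equation~\eqref{H} gives $C\in\PP\cap\BB$. Throughout this appendix, $K\in\PP\cap\BB$.

\subsection{An ascent inequality}

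Let $H$ be the Hilbert space of real functions with
\[
\|U\|_H^2=(2\pi)^{-d}\int|\hat U|^2/\hat K<\infty,
\]
where $\hat U$ is required to vanish almost everywhere on $\{\hat K=0\}$. Its elements are continuous and vanish at infinity. They satisfy $\|U\|_\infty^2\le K(0)\|U\|_H^2$ and $\|U\|_2^2\le\hat K(0)\|U\|_H^2$. For $f\in L^{3/2}$, Plancherel's identity and density give $\langle K*f,U\rangle_H=\int fU$. Define
\[
\Gamma(f)=\frac{\int f\,(K*f)}{\|f\|_{3/2}^2},\qquad \EE(U)=\frac{\|U\|_3^2}{\|U\|_H^2}.
\]

\begin{lemma}\label{ascent}
For nonzero $f\ge0$ in $L^{3/2}$ and nonzero $U\in H$,
\[
\Gamma(f)\le\EE(K*f),\qquad \EE(U)\le\Gamma(U^2).
\]
Equality in the first inequality forces $f\propto(K*f)^2$. If $U\ge0$, equality in the second forces $U\propto K*U^2$.
\end{lemma}

\begin{proof}
The first follows from H\"older's inequality, $\|K*f\|_H^2=\int f(K*f)\le\|f\|_{3/2}\|K*f\|_3$. For the second, $\|U\|_3^3=\langle K*(U|U|),U\rangle_H$. The Cauchy--Schwarz inequality gives $\EE(U)\le\Gamma(U|U|)$, and $\Gamma(U|U|)\le\Gamma(U^2)$ because $K\ge0$. The equality cases are those of the two inequalities used.
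\end{proof}

Thus the map $f\mapsto\Sq(K*f)$ strictly increases $\Gamma$ on probability densities in $L^{3/2}$, except at its fixed points.

\subsection{Regularity}

\begin{lemma}\label{reg}
If $f=\Sq(K*f)$, then $f\in\BB^\infty$.
\end{lemma}

\begin{proof}
A positive multiple $U$ of $K*f$ lies in $X$ and satisfies $U=K*U^2$. The weight $w=\min(1+|x|^2,1/\epsilon)$ satisfies $w(x+y)\le2(1+|x|^2)w(y)$. Therefore $\int wU\le2\|K\|_\BB\int wU^2$. Outside a fixed ball we have $U\le1/(4\|K\|_\BB)$, so $\int wU\le c+\frac12\int wU$ with $c$ independent of $\epsilon$. Letting $\epsilon\to0$ gives $U\in\BB$.

Write $K=K'+K''$, with $K'\in C_c^\infty$ and $4\|K''\|_\BB\|U\|_\infty<1$. Since $\|F*G\|_\BB\le2\|F\|_\BB\|G\|_\BB$, the smooth map $\Phi(V)=V-K''*V^2$ on $\BB$ has an invertible derivative at $U$. The translation $a\mapsto U(\cdot+a)$ is continuous in $\BB$, and
\[
\Phi(U(\cdot+a))=K'(\cdot+a)*U^2
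\]
is smooth in $a$. By the inverse function theorem, $a\mapsto U(\cdot+a)$ is smooth near $0$ with values in $\BB$. Hence $U$ and $f\propto U^2$ lie in $\BB^\infty$.
\end{proof}

\subsection{Reduction to the recursion}

For $\beta=1$, substituting the first relation of Eq.~\eqref{equil} into the second gives $f=\Sq(K*f)$. Here $K=C$ in the first layer and $K=r_{n-1}*r_{n-1}$ afterwards. In the later layers $J\propto r_{n-1}*f$.

For $\beta=1/2$, take $K=r_{n-1}$ and normalize $J$ to unit mass. Equation~\eqref{equil} becomes $J=\Sq(K*f)$ and $f=\Sq(K*J)$. Lemma~\ref{ascent} gives $\Gamma(f)\le\Gamma(J)\le\Gamma(f)$, and therefore $J=f$.

By Lemma~\ref{reg} and induction, each kernel in a centered stack lies in $\PP\cap\BB$, and each tuning curve lies in $\PP\cap\BB^\infty$. Rescaling gives Eq.~\eqref{rec}. In the last case of Theorem~\ref{clt}, $K_1$ is instead the normalized input tuning curve.

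\section{The Averaged Curvature and the Gaussian Limit}\label{appB}

\subsection{Definition and basic rules}

Let $B_\rho$ be the open ball of radius $\rho$ about the origin, and put
\[
\|\varphi\|_\WW=\sum_{j\in\mathbb Z^d}\sup_{j+[0,1]^d}|\varphi|.
\]
The Sobolev inequality on cubes gives $\|\varphi\|_\WW\le c\|\varphi\|_{W^{d,1}}$. The next estimate goes back to Wiener (see Ref.~\cite{shapiro}).

\begin{lemma}\label{wiener}
For each $\rho>0$ there is $c$ such that $\int|\varphi|Q\le c\|\varphi\|_\WW\int_{B_\rho}Q$ for all $\varphi$ and all $Q\in\PP$.
\end{lemma}

\begin{proof}
Choose $\omega\in\PP$ supported in $B_\rho$ with $\omega(0)=1$, and $\rho'>0$ with $\omega\ge1/2$ on $B_{\rho'}$. Since $\omega*Q\in\PP$,
\[
\int_{x+B_{\rho'}}Q\le2(\omega*Q)(x)\le2(\omega*Q)(0)\le2\int_{B_\rho}Q .
\]
Now cover each unit cube by a fixed number of balls of radius $\rho'$.
\end{proof}

Let $\mathcal A$ consist of the $C^2$ functions in $\PP$ whose derivatives of order at most two have finite $\WW$ norm. It is closed under sums, products, convolutions and dilations. If $F\in\PP\cap\BB^\infty$, then $F\in\mathcal A$. Also $\hat F\in\mathcal A$, because $\hat F$ and its first two derivatives decay faster than any power.

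Fix a unit vector $e$, and let primes denote $\partial_e$. For $F\in\mathcal A$ define
\begin{equation}
\II F=\frac{F'^2}{F}-F'',\qquad N(F)=\sup_{Q\in\PP}\frac{\int(\II F)\,Q}{\int FQ}.
\end{equation}
At zeros of $F$ we have $F'=0$, and we set all quotients by $F$ equal to zero there. Elsewhere $\II F=-F(\log F)''$.

\begin{lemma}\label{rules}
For $F,G\in\mathcal A$ and $c,\ell>0$, the number $N(F)$ is finite, and
\begin{gather}
N(F)\ge-\frac{F''(0)}{F(0)},\qquad \int\frac{F'^2}{F}\le N(F)\int F,\qquad N(cF(\ell\,\cdot))=\ell^2N(F),\label{r1}\\
N(FG)\le N(F)+N(G),\qquad N(F*G)\le\frac{N(F)+N(G)}4,\qquad N(F+G)\le\max\{N(F),N(G)\}.\label{r2}
\end{gather}
\end{lemma}

\begin{proof}
Put $\mu(x)=F(x)+\sup_{|t|\le1}|F''(x+te)|$. Taylor's formula gives $0\le F+tF'+\mu t^2/2$ for $|t|\le1$. Where $F>0$, the choice $t=\pm\sqrt{F/\mu}$ yields $F'^2/F\le9\mu/4$. Thus $\|\II F\|_\WW<\infty$. Since $F$ is bounded below near $0$, Lemma~\ref{wiener} gives $N(F)<\infty$. The first two claims in Eq.~\eqref{r1} follow by taking $Q$ to be a very narrow or a very wide Gaussian. The third is a change of variables.

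For products, direct differentiation gives
\begin{equation}\label{prod}
\II(FG)=G\,\II F+F\,\II G ,
\end{equation}
also at zeros of $F$ or $G$. Now use the test functions $GQ,FQ\in\PP$.

For convolutions, put $u=F*G$, $a=F'/F$ and $b=G'/G$. We have
\[
2u'=F'*G+F*G',\qquad 4u''=F''*G+2F'*G'+F*G''.
\]
Expanding the square below then gives
\begin{gather}
\II u=\tfrac14\big[(\II F)*G+F*(\II G)\big]-\mathcal D,\label{conv}\\
\mathcal D(x)=\frac14\int F(y)G(x-y)\Big[a(y)+b(x-y)-\frac{2u'(x)}{u(x)}\Big]^2dy\ge0.\notag
\end{gather}
This also holds where $u(x)=0$, since then $F(y)G(x-y)=0$ for all $y$. Integrate against $Q$ and use the test functions $G*Q,F*Q\in\PP$.

For sums, the Cauchy--Schwarz inequality gives $\II(F+G)\le\II F+\II G$.
\end{proof}

\subsection{Monotonicity and compactness}

Suppose that $K,f\in\PP\cap\BB^\infty$ and $f=\Sq(K*f)$, and put $u=K*f$. Then $f\propto u^2$, $\hat f\propto\hat u*\hat u$ and $\hat u=\hat K\hat f$. Equation~\eqref{r2} gives
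\[
N(f)\le2N(u)\le\tfrac12\big[N(K)+N(f)\big],\qquad N(\hat f)\le\tfrac12N(\hat u)\le\tfrac12\big[N(\hat K)+N(\hat f)\big].
\]
All these numbers are finite, so
\begin{equation}\label{onelayer}
N(f)\le N(K),\qquad N(\hat f)\le N(\hat K).
\end{equation}
Either choice of $K_n$ in Eq.~\eqref{rec} satisfies $N(K_n)\le N(f_{n-1})$ and $N(\hat K_n)\le N(\hat f_{n-1})$, by Lemma~\ref{rules}. Hence, for $n\ge2$,
\begin{equation}\label{mono}
N(f_n)\le N(K_n)\le N(f_{n-1}),\qquad N(\hat f_n)\le N(\hat K_n)\le N(\hat f_{n-1}).
\end{equation}
The starting values $N(f_1)$ and $N(\hat f_1)$ are finite by Lemmas~\ref{reg} and~\ref{rules}.

Write $u_n=K_n*f_n$ and $Z_n=\int u_n^2$, so that $f_n=u_n^2/Z_n$. Below, $c>0$ denotes constants independent of $n\ge2$. There is a constant $A$ bounding $N(F)$ and $N(\hat F)$, in every coordinate direction, for each of the probability densities $F=K_n,f_n,u_n$. Equation~\eqref{r1} gives
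\[
\int|x|^2F\le dA,\qquad \|\partial_jF\|_1\le\sqrt A,\qquad F(x)\ge F(0)\big(1-\tfrac12dA|x|^2\big).
\]
The last bound uses Fourier inversion and $\cos s\ge1-s^2/2$. It shows that $F\ge F(0)/2$ on $B_\rho$, where $\rho=(dA)^{-1/2}$, so $F(0)$ is bounded above. The second-moment bound and $F\le F(0)$ bound it below. Therefore
\begin{equation}\label{bounds}
F\ge c\ \text{ on }B_\rho,\qquad F\le1/c,\qquad c\le Z_n\le1/c .
\end{equation}

The identity $\partial_j\partial^\nu u_n=\partial_jK_n*\partial^\nu f_n$ and Leibniz's rule for $f_n=u_n^2/Z_n$ now bound, by induction on the order, every derivative of $u_n$ and $f_n$ in $L^1\cap L^\infty$. By Eq.~\eqref{rec}, the same holds for $K_n$ when $n\ge3$. Together with the second-moment bound, this makes all three sequences precompact in every space $W^{j,1}$.

Any joint limit $(K,f,u)$ satisfies $u=K*f$ and $f\propto u^2$, with $K\ge c$ on $B_\rho$. The nonempty set $\{f>0\}$ therefore contains $\{f>0\}+B_\rho$, so $f>0$ everywhere. Applying this to limit points of $f_{n-1}$ shows that $K>0$ everywhere too.

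\subsection{Every limit point is Gaussian}

Fix $e$, write $N_n=N(f_n)$, and let $N_\infty$ be the limit of this nonincreasing sequence. It is nonnegative by Eq.~\eqref{r1}. For $Q\in\PP$ with $\int f_nQ=1$, define
\[
\delta_n(Q)=N_n-\int(\II f_n)Q\ge0,\qquad P=\frac{u_nQ}{Z_n},\qquad Q^+=K_n*P .
\]
Then $P,Q^+\in\PP$, and $\int f_nQ^+=\int K_n(f_n*P)=\int u_nP=1$. Let $\mathcal D_n$ be the deficit in Eq.~\eqref{conv} for the pair $K_n,f_n$. Equations~\eqref{prod} and~\eqref{conv} give
\[
\int(\II f_n)Q=2\int(\II u_n)P=\frac12\int(\II K_n)(f_n*P)+\frac12\int(\II f_n)Q^+-2\int\mathcal D_nP .
\]
The first integral on the right is at most $N(K_n)\le N_{n-1}$. Rearranging,
\begin{equation}\label{gap}
\frac12\delta_n(Q^+)+\frac2{Z_n}\int\mathcal D_nu_nQ\le\delta_n(Q)+\frac12(N_{n-1}-N_n).
\end{equation}
Choose $Q_n$ with $\delta_n(Q_n)\to0$. Equation~\eqref{gap} gives $\delta_n(Q_n^+)\to0$. Applying it again, now to $Q_n^+$, gives
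\[
\int\mathcal D_nu_nQ_n^+\to0 .
\]

The purpose of the second application is that $Q_n^+$ has a pointwise lower bound. The norms $\|f_n\|_\WW$ are bounded and $\int f_nQ_n=1$, so Lemma~\ref{wiener} gives $\int_{B_{\rho/2}}Q_n\ge c$. By Eq.~\eqref{bounds}, $Q_n^+\ge c$ on $B_{\rho/2}$. Hence $\int_{B_{\rho/2}}\mathcal D_n\to0$.

Take any joint limit $(K,f,u)$, and put $a=K'/K$ and $b=f'/f=2u'/u$. These functions are smooth, because $K$ and $f$ are smooth and positive. Fatou's lemma gives
\[
a(y)+b(x-y)=b(x)\qquad\text{for all }x\in B_{\rho/2},\ y\in\R^d .
\]
Differentiating in $x$ at $x=0$ yields $\nabla b(-y)=\nabla b(0)$ for all $y$. Since $e$ was arbitrary, $\log f$ has a constant Hessian. As $f$ is an even probability density, $f=\gamma_\Sigma$ for some positive-definite $\Sigma$.

\subsection{Uniqueness of the limit}

Along a subsequence with limit $\gamma_\Sigma$, put $\kappa=e\cdot\Sigma^{-1}e$. Convergence in every $W^{j,1}$ implies that, in the $\WW$ norm,
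\[
\II f_n=\frac{2(u_n'^2-u_nu_n'')}{Z_n}\longrightarrow\II\gamma_\Sigma=\kappa\gamma_\Sigma .
\]
Lemma~\ref{wiener} and Eq.~\eqref{bounds} then give
\[
|N_n-\kappa|\le c^{-1}\|\II f_n-\kappa f_n\|_\WW\to0 .
\]
Thus $e\cdot\Sigma^{-1}e=N_\infty$ for every $e$, so $\Sigma$ does not depend on the subsequence. The whole sequence therefore converges in every $W^{j,1}$, and hence in $X$ with all derivatives.

By Appendix~\ref{appA}, the rescaled weights are $2^{d/2}f_{n-1}(\sqrt2\,\cdot)*f_n$ if $\beta_n=1$, and $f_n$ if $\beta_n=1/2$. Their limits are as stated. This proves Theorem~\ref{clt}. \qed

\section{Ground States and Hebbian Learning}\label{appC}

Here $K$ is the kernel of the layer from Appendix~\ref{appA}, normalized to unit mass. By Lemma~\ref{ascent}, $\Gamma$ and $\EE$ have the same finite supremum $\Gamma^*$.

\subsection{Ground states}

Write $U_J=\int J_iR_i\,di$. By duality, $G(J)$ is the maximum over $f\ge0$ of $\int fU_J/(\|f\|_{3/2}\|J\|_{1+\beta})$, attained at $f\propto U_J^2$. For $\beta=1$, maximizing this ratio over $J$ gives a constant multiple of $\Gamma(f)^{1/2}$, attained at $J_i\propto\int R_if$. For $\beta=1/2$, the Cauchy--Schwarz inequality in $H$ bounds the ratio by a constant multiple of $[\Gamma(f)\Gamma(J)]^{1/2}$, with equality when $J=f$. In both cases, the tuning curves of ground states are exactly the nonnegative maximizers of $\Gamma$, suitably normalized. These are integrable and solve $f=\Sq(K*f)$, by Lemma~\ref{ascent} and $H\subset L^2$.

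\emph{Existence.} Let $\|U_j\|_H=1$ and $\EE(U_j)\to\Gamma^*$. Since $\|U\|_3^3\le\|U\|_\infty\|U\|_2^2$, the norms $\|U_j\|_\infty$ are bounded below. Translate so that $|U_j|$ is largest at $0$. A subsequence converges weakly in $H$, hence pointwise, to some $U$ with $t=\|U\|_H^2>0$.

The Brezis--Lieb lemma \cite{brezis} states that a pointwise convergent sequence bounded in $L^3$ satisfies $\|U_j\|_3^3-\|U_j-U\|_3^3\to\|U\|_3^3$. Since $\|U_j-U\|_H^2\to1-t$, we obtain $1\le t^{3/2}+(1-t)^{3/2}$, and so $t=1$. The subsequence thus converges strongly to a maximizer $U$ of $\EE$, and $U^2$ maximizes $\Gamma$.

\emph{Centering.} We use rearrangement in Fourier space, as in Ref.~\cite{ls}. Let $f\ge0$ maximize $\Gamma$, and put $U=K*f$. Let $U^\sharp$ have Fourier transform $|\hat U|$, so that $\|U^\sharp\|_H=\|U\|_H$. Then
\[
\int U^3=(2\pi)^{-2d}\iint\hat U(\xi)\hat U(\xi')\overline{\hat U(\xi+\xi')}\,d\xi\,d\xi'\le\int(U^\sharp)^3\le\|U^\sharp\|_3^3 .
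\]
Both inequalities are equalities, because $U$ maximizes $\EE$. Hence $U^\sharp\ge0$ is also a maximizer, and $(U^\sharp)^2$ is a doubly positive maximizer of $\Gamma$. This gives a centered ground state.

Suppose now that $\{\hat K>0\}$ is dense, and let $\Omega=\{\hat U\ne0\}$. This open set contains a ball $B$ about $0$. Lemma~\ref{ascent} gives $|\hat U|\propto\hat K\,(|\hat U|*|\hat U|)$, so $\Omega=\{\hat K>0\}\cap(\Omega+\Omega)$. It follows that $\overline\Omega\supset\overline\Omega+B$, and therefore $\Omega$ is dense.

By the equality above, the phase $\chi=\hat U/|\hat U|$ satisfies $\chi(\xi+\xi')=\chi(\xi)\chi(\xi')$ whenever all three points lie in $\Omega$. Near $0$ it is thus a character. After translating $U$ and shrinking $B$, we have $\chi=1$ on $B$. Every point of $\Omega$ is joined to $0$ by a finite chain in $\Omega$ with steps in $B$. Hence $\chi=1$ on $\Omega$, and $f\propto U^2$ is doubly positive.

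Moreover, $\hat f\propto\hat U*\hat U>0$ everywhere. The density condition therefore passes to the next layer, which proves Proposition~\ref{select}(a). \qed

\subsection{Learning from imprinted weights}

Let $\beta=1$. The averaged rule preserves weights of the form $J(x,i)=\int R_i(x+z)\,\mu(dz)$, and imprinted weights correspond to $\mu\propto\delta_0$. The potential is proportional to $U=K*\mu$. Rescale $\mu$ by $\alpha$, and introduce the time $ds=\alpha\eta\,(\int r\,dz)\,dt$. The rule becomes $\partial_s\mu=\Sq U-\mu$, and so
\begin{equation}\label{flow}
\partial_sU=g-U,\qquad g=K*\Sq U,\qquad U(0)=\epsilon K,\quad\epsilon=\alpha\varepsilon .
\end{equation}

Consider the Euler iterates $U\mapsto(1-h)U+h\,K*\Sq U$, with $0<h\le1$. They remain in $\PP\cap\BB^\infty$. They also preserve the bound $N(\hat U)\le2N(\hat K)$. Indeed, Eq.~\eqref{r2} gives $N(\hat g)\le N(\hat K)+N(\hat U)/2$, and the rule for sums completes the step.

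By Eq.~\eqref{r1}, all iterates therefore lie in a set $\mathcal C$ of the following kind, independent of $h$. It consists of the functions $K*\mu$, where $\mu$ is a positive measure with $\hat\mu\ge0$, with mass between $\epsilon$ and $1$, and with second moment below a fixed bound. This set is convex and compact in $X$, and it does not contain $0$. The vector field is Lipschitz on $\mathcal C$, so the Euler scheme converges to a global solution in $\mathcal C$. There $\int r\,dz$ is bounded above and below, so $s\to\infty$ as $t\to\infty$.

On $\mathcal C$, convergence in $X$ implies convergence in $H$, because $\|K*(\mu-\mu')\|_H^2=\int K*(\mu-\mu')\,d(\mu-\mu')$. Thus $\EE$ is continuous on $\mathcal C$. Using $\int U^2\varphi=(\int U^2)\langle g,\varphi\rangle_H$, we find
\[
\frac{d}{ds}\log\EE(U)=2\,\frac{\|g\|_H^2\|U\|_H^2-\langle g,U\rangle_H^2}{\langle g,U\rangle_H\|U\|_H^2}\ge0 .
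\]
By LaSalle's invariance principle, every limit point has $g\propto U$. Since $\int U\to1=\int g$, in fact $g=U$. So $f=\Sq U$ is doubly positive and solves $f=\Sq(K*f)$.

For $\beta=1/2$, the batch rule iterates $f\mapsto\Sq(K*f)$, starting from $K$. In terms of $U=K*f$, this is the Euler scheme with $h=1$ and initial value $K*K$. The same compactness argument applies. Since $\Gamma$ is nondecreasing along the iteration, every limit point satisfies $\Gamma(\Sq(K*f))=\Gamma(f)$. By Lemma~\ref{ascent} it is a fixed point. This proves Proposition~\ref{select}(b). \qed

\section{The Perturbative Analysis near the Gaussian}\label{appD}

Equation~\eqref{rec} is covariant under linear changes of coordinates, so we take $\Sigma=I$. Write $\gamma=\gamma_I$ and $\gamma_2=\gamma_{2I}$. Near $\gamma_2$, the map $\Sq$ is differentiable on $X$, with Lipschitz derivative. For a polynomial $p$,
\begin{equation}\label{lin}
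D\Sq(\gamma_2)[p\gamma_2]=2\gamma\Big(p-\int p\gamma\Big),\qquad \gamma*(p\gamma)=\gamma_2\;\mathbb E\,p\Big(\frac x2+\frac{Y}{\sqrt2}\Big),
\end{equation}
where $Y$ is a standard Gaussian vector. These formulas underlie the Hermite spectrum of Ref.~\cite{fung}. The composition of $D\Sq(\gamma_2)$ with convolution by $\gamma$, in either order, is compact on $X$. Indeed, it maps bounded sets to sets that are bounded in $\BB$ together with their gradients.

We use the following standard fact. Suppose that a compact operator preserves an increasing sequence of finite-dimensional subspaces with dense union. Then each spectral subspace for a nonzero eigenvalue lies in one of them. To see this, note that the Riesz projection has finite rank, preserves each subspace, and maps their dense union onto its range. We apply this fact to polynomials of bounded degree multiplied by a Gaussian.

\subsection{The rate}

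We work with even functions. Write $K_n=\mathcal K(f_{n-1})$ for the relevant case of Eq.~\eqref{rec}, and let $\mathcal M\varphi=D\Sq(\gamma_2)[\gamma*\varphi]$. By Eq.~\eqref{lin}, $\mathcal M\gamma=0$. On $p\gamma$ with $p$ of degree $j\ge2$, the operator $\mathcal M$ acts as multiplication by $2^{1-j}$, modulo lower degrees. Thus $1-\mathcal M$ is invertible.

By the implicit function theorem, the equation $f'=\Sq(\mathcal K(f)*f')$ has a locally unique solution $f'=\Psi(f)$ near $(\gamma,\gamma)$. The map $\Psi$ has a Lipschitz derivative, and
\[
L=D\Psi(\gamma)=(1-\mathcal M)^{-1}\mathcal M\,D\mathcal K(\gamma)
\]
is compact. For $\beta=1/2$, $D\mathcal K$ is the identity. For $\beta=1$, it acts in degree $j$ as $2^{1-j/2}$, modulo lower degrees. The nonzero eigenvalues of $L$ are therefore
\begin{equation}
\lambda_j=\frac1{2^{j-1}-1}\quad(\beta=1/2),\qquad \lambda_j=\frac{2^{1-j/2}}{2^{j-1}-1}\quad(\beta=1),\qquad j=2,4,6,\dots
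\end{equation}
They are distinct, hence semisimple, and the eigenfunctions for $\lambda_j$ are $\gamma$ times polynomials of degree $j$. We have $\lambda_2=1$ and $\lambda_4=\lambda$.

The eigenspace for $\lambda_2$ has dimension $d(d+1)/2$. It is the tangent space to the family $\{\gamma_\Sigma\}$, which consists of fixed points of $\Psi$. We may thus use local coordinates $f=\gamma_\Sigma+w$, with $w$ in the complementary spectral subspace. As $(\Sigma,w)\to(I,0)$, the map $\Psi$ takes the form
\[
w'=Lw+o(\|w\|),\qquad \Sigma'=\Sigma+o(\|w\|).
\]
Choose $\bar\lambda$ with $\lambda<\bar\lambda<\sqrt\lambda$. In a suitable equivalent norm and a small neighborhood,
\begin{equation}\label{contract}
\|w'\|\le\bar\lambda\|w\|,\qquad|\Sigma'-\Sigma|\le\|w\| .
\end{equation}

Theorem~\ref{clt} gives $f_{n+1}=\Psi(f_n)$ for large $n$. By Eq.~\eqref{contract}, $e_n=f_n-\gamma=O(\bar\lambda^n)$, and so
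\[
e_{n+1}=Le_n+O(\bar\lambda^{2n}).
\]
The $\lambda_2$ component of $e_n$ tends to zero, and is therefore $O(\bar\lambda^{2n})$. The $\lambda_4$ component divided by $\lambda^n$ converges, because $\bar\lambda^2<\lambda$. The remaining component is $o(\lambda^n)$. This proves Theorem~\ref{rate}. \qed

\subsection{The limiting width}

\begin{lemma}\label{cont}
Let $K^j\in\PP\cap\BB$ converge to $\gamma$ in $L^{6/5}\cap L^3$, and let $f^j$ be centered ground states for these kernels. Then $f^j\to\gamma$ in $X$.
\end{lemma}

\begin{proof}
Young's inequality gives $|\Gamma_{K^j}-\Gamma_\gamma|\le\|K^j-\gamma\|_{3/2}\to0$, where the subscript indicates the kernel. Hence $g^j=f^j/\|f^j\|_{3/2}$ is a maximizing sequence for $\Gamma_\gamma$. By Lemma~\ref{ascent}, $\gamma*g^j$ is a maximizing sequence for $\EE$ with kernel $\gamma$, and its squared $H$ norms tend to $\Gamma^*$. These functions are largest at $0$. By the existence argument of Appendix~\ref{appC}, a subsequence converges in $H$ to a maximizer $U$.

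Young's inequality also gives $(K^j-\gamma)*g^j\to0$ in $L^2\cap L^\infty$. Therefore $f^j=\Sq(K^j*g^j)\to f=\Sq U$ in $X$. The limit is doubly positive and solves $f=\Sq(\gamma*f)$. Lemma~\ref{reg} and Eq.~\eqref{onelayer} give $N(f)\le1$ and $N(\hat f)\le1$. By Eq.~\eqref{r1},
\[
\int\Big(\frac{f'}f+e\cdot x\Big)^2f=\int\frac{f'^2}{f}+\int(e\cdot x)^2f-2\le0
\]
for every $e$. Thus $f=\gamma$. The argument applies to every subsequence.
\end{proof}

For Corollary~\ref{width}, choose units with $2\sigma^2=1$. As $D\to\infty$, $C/M\to\gamma$ in every $L^p$ with $p>1$, so $f_1\to\gamma$ in $X$. Lemma~\ref{cont} also shows that, when $f_{n-1}$ is close enough to $\gamma$, every centered ground state of layer $n$ lies in the neighborhood where it must equal $\Psi(f_{n-1})$. By Eq.~\eqref{contract} and induction, the whole sequence stays within a constant multiple of $\|f_1-\gamma\|_X$ of $\gamma$. So does its Gaussian limit. \qed

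\subsection{The moving bump}

The linear part of Eq.~\eqref{neural} has an exponentially decaying impulse response $h(s)$. Its Laplace transform is
\[
\frac{1+\tau_v\nu}{(1+\tau\nu)(1+\tau_v\nu)+m}.
\]
Expanding at $\nu=0$ gives $(1+m)\int_0^\infty h\,ds=1$ and $\int_0^\infty(s+T)h(s)\,ds=0$. Define
\[
\mathcal H_v\varphi(y)=(1+m)\int_0^\infty h(s)\varphi(y+vs)\,ds .
\]
The weight profile of layer $n\ge2$ is $f_n$, so the steady responses satisfy
\[
U_1=\mathcal H_v(K_1*f_1),\qquad U_{n+1}=(\mathcal H_vf_{n+1})*\Sq U_n .
\]
For $v=0$ we have $U_n=u_n\to\gamma_2$. For each fixed $n$, $U_n\to u_n$ in $X$ as $v\to0$.

Put $\phi_v=(\mathcal H_v\gamma)(\cdot+Tv)$. Taylor's formula gives $\phi_v=\gamma+O(|v|^2)$ in every $W^{j,1}$. Let $\zeta(U)=c\int x\gamma U\,dx$, with $c$ chosen so that $\zeta(-a\cdot\nabla\gamma_2)=a$ for $a\in\R^d$. Define the recentered map
\[
\Theta_v(U)=\phi_v\big(\cdot+\zeta(U)\big)*\Sq U .
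\]
Near $\gamma_2$ it is $C^1$ on $X$, and $\Theta_v-\Theta_0=O(|v|^2)$ in $C^1$. Also $\Theta_0(\gamma_2)=\gamma_2$.

The operator $D\Theta_0(\gamma_2)$ is compact. By Eq.~\eqref{lin} and the choice of $\zeta$, it annihilates $p\gamma_2$ when $p$ has degree at most one. In degree $j\ge2$ it acts as $2^{1-j}$, modulo lower degrees. Its spectral radius is therefore $1/2$. In an equivalent norm, there is a closed ball about $\gamma_2$, of some radius $\epsilon$, on which $\Theta_v$ has Lipschitz constant at most $2/3$ for all small $v$. This gives a fixed point $U^v=\gamma_2+O(|v|^2)$.

Fix a layer $n_0$ and set $q_{n_0}=0$. For $n\ge n_0$ define
\[
\tilde U_n=U_n(\cdot+q_n),\qquad q_{n+1}=q_n+Tv+\zeta(\tilde U_n).
\]
As long as $\tilde U_n$ lies in the ball, Theorem~\ref{rate} gives
\[
\tilde U_{n+1}=\Theta_v(\tilde U_n)+O(7^{-n}),
\]
uniformly in $v$ and $n_0$. Choose $n_0$ so large that these errors are below $\epsilon/6$ and $u_{n_0}$ lies in the interior of the ball. Then choose $v_0$ so small that, for $|v|<v_0$, $U_{n_0}$ lies in the ball and $\|\Theta_v(\gamma_2)-\gamma_2\|<\epsilon/6$.

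The sequence $\tilde U_n$ now remains in the ball and converges geometrically to $U^v$. Consequently $q_n=n\Delta(v)+q(v)+o(1)$ for some vector $q(v)$, where
\[
\Delta(v)=Tv+\zeta(U^v)=Tv+O(|v|^2).
\]
Continuity of translations in $X$ gives the stated convergence. In the original coordinates, $\Theta_v$ depends on the inputs only through $\Sigma$. This proves Theorem~\ref{lead}. \qed

\end{document}
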